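# The Limits of Identifying Corrupted Data in Function Approximation, for Every Basis and Every Sample Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function within $\varepsilon$ of a given $n$-dimensional space is sampled at $m$ points. With probability $\alpha<1/2$, independently, each sample may be replaced by an arbitrary value. We ask how large a corruption must be before it can be identified. We give an answer for every basis, every set of points and each individual sample, in terms of an optimal design problem with bounded leverage. A two-step method based on semidefinite programming flags every corruption above the resulting threshold, and no clean sample. Conversely, there is a $\Psi=m^{o(1)}$ such that no method tolerating the rate $1/2-1/\Psi$ can improve any of these thresholds by more than the factor $\Psi$, whatever its running time. For error bounds of least squares type, the factor becomes a constant and the rate becomes $1/2-c/\log n$. We also show that any fixed corruption rate below $1/2$ costs, up to a constant factor, no more than deleting $O(n\log m)$ samples from clean data.

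**AMS subject classifications:** 41A65, 62J05, 62K05, 65D15, 90C22

**Key words:** Data corruption, function approximation, outlier identification, optimal design, determinantal point process.

## 1 Introduction

Measured and simulated data carry errors of two kinds. Small errors affect every entry and are absorbed by the fitting procedure. Gross errors affect only some entries, obey no law, and have to be found. When the data are samples of a function, the only evidence against an entry is its disagreement with the others. The strength of this evidence depends on the approximation space and on the sample points.

Let $A$ be the $m\times n$ matrix of basis values at the sample points. We observe

$$y=Ac+a+e,$$

where $a$ collects approximation error and ordinary noise, and $e$ is the corruption. Least absolute deviations (LAD) can remove the effect of $e$ under conditions on $A$ [4, 16]. Hou, Shin and Xiu [11] asked for more, namely the support of $e$ when its size is unknown. They apply $k$-means clustering to the residuals of a preliminary fit and give sufficient conditions for exact identification. These conditions involve the largest entrywise error of the fit, which is not bounded in advance. They also require the corruptions to be of comparable size. The underlying question remains: given the basis and the points, which corruptions can be identified at all, and can this be done efficiently?

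We study this question for corruptions with random locations and arbitrary values, with no assumption on $A$. To each sample we attach a number $\mu_i$, computed by a semidefinite program. We prove that corruptions larger than a constant times $(1+\mu_i)\varepsilon$ are identified exactly, and we prove a converse *for every matrix $A$ and every index $i$* (Theorem 4.1). The converse allows two kinds of slack: a subpolynomial factor in the threshold, and a higher corruption rate for the competing method. Both become much smaller for error bounds of least squares type (Theorem 4.4).

The converse is the main difficulty. The adversary does not choose the locations, so a single bad corruption pattern proves nothing. We turn a failure of the semidefinite program into a *random pair* of patterns that explain the same data, each of which can be hidden inside a set of independently chosen locations. One construction uses random acyclic sets in a directed graph. The other uses a determinantal point process.

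Several earlier works are close to ours. Uniform error bounds at every rate below $1/2$ were proved for univariate polynomials by Kane, Karmalkar and Price [12], and for polynomials on a cube by Arora et al. [1]. Their arguments depend on piecewise constant approximation of polynomials. For general designs, Chen, Koehler, Moitra and Yau [5] bound the mean square error, and our fitting program adapts their spectral constraint and its sum-of-squares relaxation. Diakonikolas, Park and Tzamos [9] rescale rows to obtain exact recovery when $a=0$. Downweighting rows of high leverage is classical [13], and we use a version of the reweighting theorem of Cohen et al. [6]. Minimax rates for Gaussian designs with corrupted responses appear in [8], and uniform error without corruption is studied in [15]. For a single outlier in Gaussian noise, the analogue of our threshold is Baarda's minimal detectable bias [2]. To our knowledge, no earlier result gives upper and lower bounds through one computable quantity for every design at a constant corruption rate.

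Section 2 fixes the model and defines $\mu_i$. Section 3 describes the method, Section 4 states the results, and Section 5 gives examples. The longer proofs are in the appendices.

## 2 Setup and preliminary

Let $\phi_1,\dots,\phi_n$ be real functions on an arbitrary set, and let $x_1,\dots,x_m$ be points of that set, with $m>n$ and $m\ge3$. The rows of $A$ are $b_j^T$, where

$$b_j=(\phi_1(x_j),\dots,\phi_n(x_j))^T,\qquad j\in[m]=\{1,\dots,m\}.$$

Logarithms are natural, and $\preceq$ is the positive semidefinite order.

### 2.1 Corruption model and identification levels

Fix $0<\alpha<1/2$ and write $\gamma=1-2\alpha$. The random set $\Lambda\subset[m]$ contains each index independently with probability $\alpha$. The data are

$$y=Ac+a+e,\qquad \|a\|_\infty\le\varepsilon,\qquad \operatorname{supp}e\subset\Lambda, \tag{2.1}$$

where $\varepsilon>0$. The vectors $c,a,e$ may be chosen after $\Lambda$ is known. Some restriction on the locations is needed for general bases. For piecewise constants on $n$ cells, a fraction $1/n$ of well-placed corruptions can overwrite a whole cell.

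**Definition 2.1.** A *rule* is any map $y\mapsto\mathcal I(y)\subset[m]$. It may depend on $A$, $\alpha$ and $\varepsilon$. It *attains the levels* $\tau_1,\dots,\tau_m\in[0,\infty]$ *at* $(\alpha,\delta)$ if, with probability at least $1-\delta$ over $\Lambda$, all data of the form (2.1) satisfy

$$\{i:|e_i|>\tau_i\varepsilon\}\subset\mathcal I(y)\subset\operatorname{supp}e. \tag{2.2}$$

Such a rule returns $\operatorname{supp}e$ exactly whenever every nonzero $|e_i|$ exceeds $\tau_i\varepsilon$. It needs neither the number of corruptions nor an upper bound on their size.

### 2.2 Optimal design with bounded leverage

For weights $w\in[0,\infty)^m$ put $M(w)=\sum_jw_jb_jb_j^T$. For $\ell\in\mathbb R^n$ and $0<\theta<1$ define

$$\mu_\theta(\ell)^2=\min\Big\{\sum_jw_j:\ w\ge0,\ \ \ell\ell^T\preceq M(w),\ \ w_jb_jb_j^T\preceq\theta M(w)\ \text{ for all }j\Big\}, \tag{2.3}$$

with $\mu_\theta(\ell)=\infty$ if there is no feasible $w$. This is a semidefinite program, and its value is nonincreasing in $\theta$. The last constraints say that each weighted row has leverage at most $\theta$. Without them, (2.3) is Elfving's design problem [10]. For identification we take $\ell=b_i$. Other choices of $\ell$ describe integrals, derivatives, or values at new points.

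We will use the following form of duality.

**Lemma 2.1.** *If $0<R<\mu_\theta(\ell)$, there are $c_0,\dots,c_m\in\mathbb R^n$ such that $\ell^Tc_0=R$ and*

$$(b_k^Tc_0)^2+\theta\sum_{j=1}^m(b_k^Tc_j)^2\le2d_k^2,\qquad d_k:=\max\{1,b_k^Tc_k\},\quad k\in[m]. \tag{2.4}$$

*Proof.* Let $w\ge0$ satisfy $\sum_jw_j\le R^2$, and let $Y_0,\dots,Y_m\succeq0$ have total trace one. Consider

$$\Phi(w,Y)=\langle Y_0,M(w)-\ell\ell^T\rangle+\sum_{j=1}^m\langle Y_j,\theta M(w)-w_jb_jb_j^T\rangle .$$

No such $w$ is feasible, so compactness gives $\max_w\min_Y\Phi<0$. By the minimax theorem, one $Y$ has $\Phi(w,Y)<0$ for all these $w$. The choice $w=0$ gives $\ell^TY_0\ell>0$, and we rescale $Y$ so that $\ell^TY_0\ell=R^2$. Placing all the weight $R^2$ on the index $k$ gives

$$b_k^TY_0b_k+\theta\sum_{j=1}^mb_k^TY_jb_k\le1+b_k^TY_kb_k .$$

Put $c_0=Y_0\ell/R$ and $c_j=Y_jb_j/(b_j^TY_jb_j)^{1/2}$, with $c_j=0$ if the denominator vanishes. The Cauchy–Schwarz inequality gives $c_jc_j^T\preceq Y_j$ for $0\le j\le m$. Since $b_k^Tc_k=(b_k^TY_kb_k)^{1/2}$, (2.4) follows. □

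## 3 Proposed method

The method keeps the two stages of [11], but it computes a separate weighted fit for each sample.

We first describe the fit for a general $\ell\ne0$ with $\mu_\theta(\ell)<\infty$. Let $w$ solve (2.3) and put $M=M(w)$. Discard the rows with $w_j=0$ and work in the range of $M$, which contains $\ell$ and the remaining rows. We may thus assume $M\succ0$. Put $\beta=\alpha+\gamma/4$ and $\zeta_j=(-b_j^T,y_j)^T$. Over symmetric matrices $X$ and $X_j$ of order $n+1$, solve

$$\begin{aligned}&\min\ \sum_jw_j\,\zeta_j^TX_j\zeta_j\quad\text{subject to}\quad X_{n+1,n+1}=1,\quad 0\preceq X_j\preceq X,\\&\qquad\qquad\sum_jw_j(b_jb_j^T)\otimes(X-X_j)\preceq\beta\,M\otimes X .\end{aligned} \tag{3.1}$$

Write the last column of $X$ as $(\hat c^T,1)^T$ and return $g_\ell(y)=\ell^T\hat c$. If $\ell=0$, or if there is no minimizer, return $0$. Program (3.1) relaxes a trimmed least squares problem in which the discarded rows carry at most a fraction $\beta$ of $M$ in every direction. That relaxation is the idea of [5].

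Now set

$$\theta=\frac{\gamma^2}{33\log m},\qquad \mu_i=\mu_\theta(b_i),\qquad \kappa_i=1+\sqrt{8/\gamma}\,\mu_i . \tag{3.2}$$

- **Step 1: Approximation.** For each $i$ with $\mu_i<\infty$, solve (2.3) and (3.1) with $\ell=b_i$. Form the residual $r_i=|y_i-g_{b_i}(y)|$.
- **Step 2: Identification.** Return $\mathcal I^*=\{i:\mu_i<\infty,\ r_i>\kappa_i\varepsilon\}$.

The method solves at most $2m$ semidefinite programs of size polynomial in $m$. We treat them as solved exactly. The weights and thresholds do not depend on $y$, and $\varepsilon$ is used only to decide where to cut the sorted list of ratios $r_i/\kappa_i$.

## 4 Theoretical results

The main theorem says that the numbers $\kappa_i$ govern identification on every design.

**Theorem 4.1.** *Fix $0<\alpha<1/2$. There is a constant $C=C(\alpha)$ such that, with*

$$\Psi=\exp\big(C\sqrt{\log m\,\log\log m}\big)=m^{o(1)},$$

*the following hold for every matrix $A$.*

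1. *The proposed method attains the levels $2\kappa_i$ at $(\alpha,1/m)$.*
2. *If any rule attains levels $\tau_i$ at $(1/2-1/\Psi,\,1/3)$, then $\tau_i\ge2\kappa_i/\Psi$ for every $i\in[m]$.*

We deduce it from two quantitative results. The first bounds the error of Step 1.

**Theorem 4.2.** *Let $0<\theta<1$ and $\mu_\theta(\ell)<\infty$, and let $w$ solve (2.3). With probability at least $1-n\exp(-\gamma^2/(11\theta))$ over $\Lambda$,*

$$|g_\ell(y)-\ell^Tc|\le\sqrt{8/\gamma}\,\Big(\sum_jw_ja_j^2\Big)^{1/2}\le\sqrt{8/\gamma}\;\mu_\theta(\ell)\,\|a\|_\infty \tag{4.1}$$

*for all $c\in\mathbb R^n$, all $a\in\mathbb R^m$ and all $e$ supported in $\Lambda$.*

*Proof.* See Appendix A. □

The second applies to all rules.

**Theorem 4.3.** *Let $0<\theta<1$, let $D\ge1$ be an integer, and put $L=\log(4m)$ and $W=(9/\theta)^{D/2}$. Suppose that*

$$0<1-2\alpha\le10^{-12}\,W^{-4}L^{-6}m^{-2/D}. \tag{4.2}$$

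*If a rule attains levels $\tau_i$ at $(\alpha,1/3)$, then*

$$\tau_i\ge\max\Big\{2,\ \frac{\mu_\theta(b_i)}{4W\sqrt L}\Big\}\qquad\text{for every }i\in[m].$$

*Proof.* See Appendix B. □

*Proof of Theorem 4.1.* With $\theta$ as in (3.2), the bound (4.1) holds for all $\ell=b_i$ with $\mu_i<\infty$, except with probability $mn\cdot m^{-3}\le1/m$. On this event $\big|r_i-|e_i|\big|\le\kappa_i\varepsilon$, which gives the first claim.

For the second claim, use the same $\theta$ and take $D=\lceil(\log m/\log\log m)^{1/2}\rceil$. The logarithms of $W$, $L$ and $m^{1/D}$ are all $O_\alpha(\sqrt{\log m\log\log m})$. For large $C$, the rate $1/2-1/\Psi$ therefore satisfies (4.2). Theorem 4.3 then gives

$$2\kappa_i\le\big(1+8W\sqrt{8L/\gamma}\big)\tau_i\le\Psi\tau_i .\qquad\square$$

Other choices of $D$ trade one kind of slack for the other. For fixed $D$, the method is within a factor $O((\log m)^{(D+1)/2})$ of every rule that tolerates a rate satisfying (4.2).

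The bound (4.1) depends only on a weighted mean square of $a$. Among bounds of this type there is a much tighter converse, valid at every rate. Let $\Gamma^*(\ell;\alpha,\delta)$ be the infimum of all $\Gamma$ for which there are a probability vector $u$ and an estimator $g$ such that, with probability at least $1-\delta$ over $\Lambda$,

$$|g(y)-\ell^Tc|\le\Gamma\Big(\sum_ju_ja_j^2\Big)^{1/2} \tag{4.3}$$

for all $c$, all $a$ and all $e$ supported in $\Lambda$.

**Theorem 4.4.** *For every $A$, every $\ell$, every $0<\alpha<1/2$ and every $0<\delta\le e^{-1/\alpha}/4$,*

$$\frac{\mu_{\theta_1}(\ell)}{\sqrt2}\le\Gamma^*(\ell;\alpha,\delta)\le\sqrt{\frac8\gamma}\;\mu_{\theta_2}(\ell),\qquad \theta_1=\frac{\gamma}{1-\alpha},\quad\theta_2=\frac{\gamma^2}{11\log(n/\delta)} .$$

*Proof.* See Appendix C. □

In particular, the fit (3.1) with $\theta=\theta_2$ is within the factor $4/\sqrt\gamma$ of the best bound (4.3) that any estimator achieves at the rate $1/2-\theta_2/4$.

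Finally, we compare corruption with the loss of clean samples. Define

$$\lambda_t(\ell)=\max_{|T|\le t}\ \sup\{\ell^Tc:\ |b_j^Tc|\le1\text{ for all }j\in[m]\setminus T\}.$$

By linear programming duality, $\lambda_t(\ell)\varepsilon$ is the optimal worst-case error in recovering $\ell^Tc$ from uncorrupted data after the least favorable $t$ samples have been deleted.

**Corollary 4.1.** *We have $\mu_\theta(\ell)\le\sqrt2\,\lambda_{2n/\theta}(\ell)$. Hence, for every $A$, the proposed method attains at $(\alpha,1/m)$ the levels*

$$\tau_i=2+\frac8{\sqrt\gamma}\,\lambda_t(b_i),\qquad t=\frac{66\,n\log m}{\gamma^2}.$$

*Proof.* Apply Lemma 2.1 with $0<R<\mu_\theta(\ell)$, and let $H=\{k:d_k>1\}$. The matrix $G=(b_k^Tc_j/d_k)_{k,j\in H}$ has unit diagonal and rank at most $n$. By (2.4), $\|G\|_F^2\le2|H|/\theta$. Thus

$$|H|^2=(\operatorname{tr}G)^2\le n\|G\|_F^2\le2n|H|/\theta,$$

so $|H|\le2n/\theta$. Also $|b_k^Tc_0|\le\sqrt2$ for $k\notin H$. Hence $R\le\sqrt2\,\lambda_{2n/\theta}(\ell)$. The second statement follows from Theorem 4.1. □

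## 5 Examples

The examples below are analytic. They evaluate the thresholds in familiar cases and show which losses in Section 4 are real.

### 5.1 Bounded thresholds

Let $\varrho$ be a metric on $[m]$, and put $\omega_{jk}=(1+\varrho(j,k))^{-q}$ with $q>0$. Suppose that, for all $j$ and all $v$ in the range of $A$,

$$\sum_k\omega_{jk}\le N,\qquad |v_j|\le\frac{C_0}{N}\sum_k\omega_{jk}|v_k| .$$

Then $\mu_\theta(b_i)\le C_0$ whenever $\theta\ge C_0^2/N$. Indeed, the Cauchy–Schwarz inequality gives $v_j^2\le(C_0^2/N)\sum_k\omega_{jk}v_k^2$. Since $\omega_{ij}\omega_{jk}\le\omega_{ik}$, the weights $w_j=C_0^2\omega_{ij}/N$ are feasible in (2.3).

For trigonometric polynomials on a uniform grid in fixed dimension, a smooth de la Vallée Poussin kernel gives these hypotheses with $C_0=O(1)$ and $N\asymp m/n$. So $O(n\log n)$ samples suffice to identify all corruptions above a constant multiple of $\varepsilon$. This is the order of sample size in [1, 12], although we do not match their constant in the error.

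The weights matter even for $n=1$. Take $b_1=m$ and $b_j=1$ for $j\ge2$. The LAD fit always interpolates $y_1$, so a corruption there leaves a zero residual, however large it is. Equal weights on the other rows give $\mu_\theta(b_1)\le m$ and $\mu_\theta(b_j)\le1$ for $j\ge2$, provided $\theta\ge1/(m-1)$.

### 5.2 Sharpness

*The factor $W$ in Theorem 4.3.* Take an $N$-ary tree of depth $D$, with one unknown coefficient per vertex. Each edge gives one sample, the difference of the coefficients at its ends. Each leaf is also sampled directly $N$ times. Thus $m\le2N^{D+1}$, and each vertex has a group of $N$ rows just below it.

Test (2.3) with the coordinate vector of a vertex. For a vertex other than the root, the group below it must have at least $1/\theta-1$ times the weight of the edge above it. If $\ell$ is an edge at the root, the root's group must have weight at least $1$. Hence

$$\mu_\theta(\ell)\ge(1/\theta-1)^{D/2}.$$

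On the other hand, if $\gamma^2N\ge2\log(3m)$, then every group has a clean majority with probability at least $2/3$. Medians taken from the leaves upward then recover each coefficient within $(D+1)\varepsilon$, which gives levels $4D+6$. So a loss $\theta^{-\Theta(D)}$ does occur at $\gamma=m^{-\Theta(1/D)}$. For the proposed method, only the constant $C$ in $\Psi$ can be improved.

*The parameter $\theta_1$ in Theorem 4.4.* Suppose that any $n$ rows are independent and $\ell\ne0$. The leverages sum to the rank, so $\mu_\theta(\ell)=\infty$ for $\theta<n/m$. If $\gamma=2n/m<1$, then $|\Lambda|\le(m-n)/2$ with probability at least $1-e^{-\gamma^2m/8}$. Any two such sets leave $n$ rows uncovered, so exhaustive trimmed least squares gives a finite $\Gamma$. Thus $\theta_1$ cannot be lowered below $\gamma/2$.

*The logarithm in $\theta_2$.* Sample each of $n$ coefficients directly $k\ge2$ times, and let $\ell$ be their sum. Then $\mu_{1/k}(\ell)<\infty$. If $n\alpha^k\to\infty$, then with probability tending to one some coefficient has all its samples in $\Lambda$, and so $\Gamma^*=\infty$. For fixed $\alpha$, the order $1/\log n$ of $\theta_2$ is therefore necessary.

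## 6 Summary

A design problem with bounded leverage describes which corrupted data can be identified, for any basis and any sample points. Its solutions give an identification method. When it has no solution of small weight, there are likely corruption patterns that defeat every method. The two bounds match up to subpolynomial factors for bounded errors, and up to constants for bounds of least squares type. In both comparisons the competing method faces a higher corruption rate. We have not proved that an efficient method can match every competitor at the same rate.

## A Proof of Theorem 4.2

The case $\ell=0$ is trivial. As in Section 3, assume $M\succ0$.

The matrix Bernstein inequality [17, Theorem 1.4] states the following. If $S_j$ are independent centered symmetric matrices of order $n$, with $\lambda_{\max}(S_j)\le\theta$ and $\|\sum_j\mathbb ES_j^2\|\le v$, then

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jS_j\Big)\ge t\Big)\le n\exp\Big(-\frac{t^2/2}{v+\theta t/3}\Big).$$

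The matrices $P_j=w_jM^{-1/2}b_jb_j^TM^{-1/2}$ satisfy $P_j\preceq\theta I$ and $\sum_jP_j=I$. Take $S_j=(\mathbf 1_{j\in\Lambda}-\alpha)P_j$, $v=\theta/4$ and $t=\gamma/4$. Except with probability $n\exp(-\gamma^2/(11\theta))$, we obtain

$$\sum_{j\in\Lambda}w_jb_jb_j^T\preceq\beta M. \tag{A.1}$$

Assume (A.1), and write $\|a\|_w^2=\sum_jw_ja_j^2$. The matrices $X=(c^T,1)^T(c^T,1)$ and $X_j=\mathbf 1_{j\notin\Lambda}X$ are feasible in (3.1). Their objective value is at most $\|a\|_w^2$.

Now take any feasible point, with objective value $\mathcal O$. Put

$$E=[\,I,\,-c\,],\qquad\Sigma=EXE^T,\qquad\nu=\operatorname{tr}(M\Sigma),\qquad q_j=E^Tb_j .$$

Then $\sum_jw_jq_j^TXq_j=\nu$. The quadratic form of $P\otimes X$ at the vector of entries of $E$ equals $\operatorname{tr}(PEXE^T)$. So the last constraint in (3.1) gives

$$\sum_jw_jq_j^T(X-X_j)q_j\le\beta\nu .$$

By (A.1) and $X_j\preceq X$,

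$$\sum_{j\in\Lambda}w_jq_j^TX_jq_j\le\sum_{j\in\Lambda}w_jb_j^T\Sigma b_j\le\beta\nu .$$

Together these yield

$$\sum_{j\notin\Lambda}w_jq_j^TX_jq_j\ge(1-2\beta)\nu=\gamma\nu/2 .$$

For $j\notin\Lambda$ we have $q_j=-\zeta_j+(0,\dots,0,a_j)^T$. Also $(X_j)_{n+1,n+1}\le1$. The triangle inequality therefore gives

$$\sqrt{\gamma\nu/2}\le\sqrt{\mathcal O}+\|a\|_w. \tag{A.2}$$

On a sublevel set of $\mathcal O$, (A.2) bounds $\Sigma$, and hence $X$ and all $X_j$. So a minimizer exists, and at any minimizer $\nu\le8\|a\|_w^2/\gamma$.

Finally, taking a Schur complement shows $X\succeq(\hat c^T,1)^T(\hat c^T,1)$, so $\Sigma\succeq(\hat c-c)(\hat c-c)^T$. Since $\ell\ell^T\preceq M$,

$$(\ell^T(\hat c-c))^2\le(\hat c-c)^TM(\hat c-c)\le\nu .$$

This proves (4.1). □

## B Proof of Theorem 4.3

We begin with two tools that are also used in Appendix C.

Let $\Lambda,\Lambda'$ be disjoint and let $v=Ac$. Write $v_\Lambda$ for the vector that equals $v$ on $\Lambda$ and vanishes elsewhere, and put $v^\circ=v-v_\Lambda-v_{\Lambda'}$. Then

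$$y=A0+\varepsilon v^\circ+2\varepsilon v_\Lambda=A(2\varepsilon c)-\varepsilon v^\circ-2\varepsilon v_{\Lambda'} \tag{B.1}$$

gives two explanations of the same data, one corrupted on $\Lambda$ and the other on $\Lambda'$.

We call a random set *dominated by the rates* $(\alpha_j)$ if it can be coupled to lie inside a set that contains each $j$ independently with probability $\alpha_j$. This holds whenever the conditional probability of containing $j$, given the status of all other indices, is at most $\alpha_j$. To see this, reveal the indices one at a time. Each conditional probability that arises is an average of those just described.

**Lemma B.1.** *Let $\psi\ge0$ be a function on the subsets of a finite set $H$, with $\psi(\emptyset)>0$, and put $F(T)=\sum_{Z\subset T}\psi(Z)$. Choose an ordered partition $(Z,\Lambda,\Lambda')$ of $H$ with probability proportional to $\psi(Z)$. Then the law of $Z$ is proportional to $2^{-|Z|}\psi(Z)$. If*

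$$\frac{F(T)}{F(T\setminus\{j\})}\ge\frac{1-\alpha_j}{\alpha_j}\qquad\text{for all }j\in T\subset H,$$

*then each of $\Lambda$ and $\Lambda'$ is dominated by the rates $(\alpha_j)$.*

*Proof.* There are $2^{|H|-|Z|}$ partitions with a given $Z$, which gives the first claim. Next, $\mathbb P(\Lambda=S)$ is proportional to $F(H\setminus S)$. So the conditional odds of $j\in\Lambda$, given $\Lambda\setminus\{j\}$, are at most $\alpha_j/(1-\alpha_j)$. The same holds for $\Lambda'$ by symmetry. □

*Proof of Theorem 4.3.* Let $\mathcal F$ be the family of sets $\Lambda$ for which the rule satisfies (2.2) on all data (2.1). It is closed under taking subsets, and it has probability at least $2/3$ at the rate $\alpha$.

Fix $i$. Since $\alpha>1/3$, we have $\{i\}\in\mathcal F$. Consider the data with $y_i=\varepsilon$ and all other entries zero. They arise with $e=0$, and also with $a_i=-\varepsilon$ and $e_i=2\varepsilon$. Hence $\tau_i\ge2$.

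Put $\ell=b_i$ and fix $0<R<\mu_\theta(\ell)$. We will find disjoint $\Lambda,\Lambda'\in\mathcal F$ and $c\in\mathbb R^n$ with

$$|b_k^Tc|\le1\quad(k\notin\Lambda\cup\Lambda'),\qquad\ell^Tc\ge R':=\frac R{8W\sqrt L}. \tag{B.2}$$

This suffices. If $R'\le1$, then $\tau_i\ge2R'$ already. Otherwise $i\in\Lambda\cup\Lambda'$. In one of the explanations (B.1) sample $i$ is clean, so it is not flagged. In the other it has a corruption of size at least $2R'\varepsilon$. Thus $\tau_i\ge2R'$, and we let $R\uparrow\mu_\theta(\ell)$.

**Step 1: Normalization.** Put

$$K=1/\theta,\qquad p=8\gamma,\qquad\eta=p^{1/4},\qquad\Delta=\lfloor2K/\eta^2\rfloor .$$

Since $W^2\ge9K$, assumption (4.2) implies

$$\eta WL^{3/2}\le\frac1{500},\qquad p\Delta\le2K\sqrt p\le\frac{m^{-1/D}}{100}. \tag{B.3}$$

Take $c_j$ and $d_k$ from Lemma 2.1. Let $H=\{k\in[m]:d_k>1\}$ and $J=[m]\setminus H$. Add an index $0$, with

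$$b_0=\ell,\qquad d_0=\Big(R^2+\theta\sum_{j\in H}(\ell^Tc_j)^2\Big)^{1/2}.$$

For $0\le k\le m$ and $j\in H$ put $G_{kj}=b_k^Tc_j/d_k$. Then

$$G_{jj}=1\quad(j\in H),\qquad\sum_{j\in H}G_{kj}^2\le2K\quad(0\le k\le m).$$

There is also a vector $c_*$ with

$$|\ell^Tc_*|\ge d_0/2,\qquad|b_k^Tc_*|\le2\sqrt L\,d_k\quad(k\in[m]). \tag{B.4}$$

Indeed, take $c_*=\chi_0c_0+\sqrt\theta\sum_{j\in H}\chi_jc_j$ with independent standard Gaussian $\chi_j$. The first inequality holds with probability greater than $1/2$. By (2.4), each of the others fails with probability at most $2e^{-L}=1/(2m)$.

Define a directed graph on $\{0,\dots,m\}$ with an edge $k\to j$ when $j\in H$, $j\ne k$ and $|G_{kj}|>\eta$. Every out-degree is at most $\Delta$. Let $B$ keep the entries of $G$ that correspond to edges, and let $S$ keep the other entries with $k\ne j$. Each row of $B$ has $\ell_1$ norm at most $2K/\eta$, and each entry of $S$ has size at most $\eta$.

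**Step 2: Sparse random sets are good.** Call $Z\subset H$ *good* if the following hold.

- (a) $\sum_{j\in Z}|(S^Tt)_j|\le p\|S^Tt\|_1+40\eta L\|t\|_1$ for all $t\in\mathbb R^{m+1}$.
- (b) There is no edge from $0$ to $Z$.
- (c) From each $k\in[m]$, fewer than $D$ other vertices can be reached by directed paths whose vertices after $k$ lie in $Z$.

Subsets of good sets are good. Let $Z$ have independent indicators $\xi_j$ of mean $p$. We show that $Z$ is good with probability greater than $2/3$, by a random selection argument in the spirit of [3].

For (a), put

$$\Xi=\sup_{\|t\|_1\le1}\sum_{j\in H}(\xi_j-p)|(S^Tt)_j|\ge0 .$$

Let $\sigma_j$ be independent random signs. The contraction principle [14, proof of Theorem 4.12] states that $\mathbb E\sup_{h\in U}\sum_j\sigma_j|h_j|\le\mathbb E\sup_{h\in U}\sum_j\sigma_jh_j$ for every bounded set $U$. Symmetrization, followed by this principle conditionally on $\xi$, gives

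$$\mathbb E\,\Xi\le2\,\mathbb E\sup_{\|t\|_1\le1}\sum_j\sigma_j\xi_j|(S^Tt)_j|\le2\,\mathbb E\max_k\Big|\sum_j\sigma_j\xi_jS_{kj}\Big| .$$

Since $\cosh x\le1+x^2$ for $|x|\le1$,

$$\mathbb E\exp\Big(\pm\eta^{-1}\sum_j\sigma_j\xi_jS_{kj}\Big)\le\exp(2Kp/\eta^2)\le\exp(1).$$

By Jensen's inequality, the expected maximum is at most $\eta(\log(2m+2)+1)\le2\eta L$. Hence $\mathbb E\,\Xi\le4\eta L$, and (a) fails with probability at most $1/10$.

Condition (b) fails with probability at most $p\Delta\le1/100$.

For (c), explore from $k$. Test the untested out-neighbors, other than $k$, of $k$ and of each vertex found to lie in $Z$. Stop when $D$ vertices have been found. This takes at most $\Delta D$ independent trials. By (B.3), (c) fails with probability at most

$$m\binom{\Delta D}{D}p^D\le m(3\Delta p)^D\le3/100 .$$

The three failure probabilities sum to less than $1/3$.

**Step 3: The two corruption patterns.** Call $Z\subset H$ *acyclic* if it contains no directed cycle. Apply Lemma B.1 with $\psi(Z)=p^{|Z|}$ for acyclic $Z$ and $\psi(Z)=0$ otherwise. For $j\in T$,

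$$\frac{F(T)}{F(T\setminus\{j\})}=1+p\,\mathbb P(Z'\cup\{j\}\text{ is acyclic}),$$

where $Z'\subset T\setminus\{j\}$ has law proportional to $\psi$. Deleting vertices preserves acyclicity, so $\mathbb P(U\subset Z')\le p^{|U|}$ for every $U$. At most $\Delta^r$ directed cycles pass through $j$ and exactly $r$ other vertices. Thus $j$ closes a cycle with probability at most $\sum_{r\ge1}(p\Delta)^r\le1/2$. It follows that

$$\frac{F(T)}{F(T\setminus\{j\})}\ge1+4\gamma\ge\frac{1+\gamma}{1-\gamma}=\frac{1-\alpha}\alpha .$$

So $\Lambda$ and $\Lambda'$ are each dominated by the rate $\alpha$, and each lies in $\mathcal F$ with probability at least $2/3$.

The law of $Z$ is proportional to $(p/2)^{|Z|}$ on acyclic sets, so $Z$ is dominated by the rate $p$. By Step 2 it is good with probability greater than $2/3$. We can therefore fix a partition $(Z,\Lambda,\Lambda')$ of $H$ in which $Z$ is good and acyclic, and $\Lambda,\Lambda'\in\mathcal F$.

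**Step 4: The uncovered rows determine $\ell$ poorly.** The indices outside $\Lambda\cup\Lambda'$ form the set $Z\cup J$. Suppose that $\ell=\sum_{k\in Z\cup J}z_kb_k$. We claim that $\|z\|_1\ge R'$.

Put $t_0=-d_0$, $t_k=d_kz_k$ on $Z\cup J$, and $t_k=0$ elsewhere. Then $\sum_{k=0}^mt_kb_k/d_k=0$. Write $\mathcal T=\sum_{k\ge1}|t_k|$. Pairing this relation with $c_*$ and using (B.4), we get

$$R\le d_0\le4\sqrt L\,\mathcal T,\qquad\|t\|_1\le5\sqrt L\,\mathcal T. \tag{B.5}$$

Pairing it with $c_j$ and writing $h=S^Tt$, we get

$$t_j+(B^Tt)_j+h_j=0\qquad(j\in H). \tag{B.6}$$

Hence $\|h\|_1\le(1+2K/\eta)\|t\|_1$. By (B.3), $p(1+2K/\eta)=\eta(\eta^3+2K\sqrt p)\le\eta$. Now (a), (B.5) and (B.3) give

$$\sum_{j\in Z}|h_j|\le41\eta L\|t\|_1\le205\,\eta L^{3/2}\,\mathcal T\le\frac{\mathcal T}{2W}. \tag{B.7}$$

By (B.6) and (b),

$$|t_j|\le|h_j|+\sum_{k\in Z\cup J}|B_{kj}|\,|t_k|\qquad(j\in Z).$$

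No edge enters $J$, so the graph on $Z\cup J$ is acyclic, and repeated substitution of this inequality terminates. It gives

$$\mathcal T\le\sum_{k\in J}\pi_k|t_k|+\sum_{k\in Z}\pi_k|h_k| .$$

Here $\pi_k$ is the sum, over directed paths in $Z\cup J$ starting at $k$, of the product of the entries of $|B|$ along the path. The trivial path contributes $1$.

In an acyclic graph a path is determined by its vertex set. Each entry of $B$ has size at most $\sqrt{2K}$. So (c) gives $\pi_k\le(1+\sqrt{2K})^D\le W$. Since $d_k=1$ on $J$, (B.7) now yields

$$\mathcal T\le W\|z\|_1+\mathcal T/2 .$$

With (B.5), this gives $R\le8W\sqrt L\,\|z\|_1$, which is the claim.

By linear programming duality, the minimum of $\|z\|_1$ over these representations equals the maximum of $\ell^Tc$ subject to $|b_k^Tc|\le1$ on $Z\cup J$. If there is no representation, the latter problem is unbounded. In both cases (B.2) follows. □

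## C Proof of Theorem 4.4

The case $\ell=0$ is trivial. The upper bound is Theorem 4.2 with $\theta=\theta_2$ and $u=w/\sum_jw_j$.

For the lower bound, put $\theta=\theta_1$, so that $1-\theta=\alpha/(1-\alpha)$. Suppose that (4.3) holds with probability at least $1-\delta$. Let $\mathcal F$ be the family of sets $\Lambda$ on which it holds, which is closed under taking subsets. After an arbitrarily small increase of $\Gamma$, we may assume that all $u_j>0$. Fix $0<R<\mu_\theta(\ell)$. We show that $\Gamma\ge R/\sqrt2$.

**Step 1: Capping the leverages.** This step is a regularized form of [6, Theorem 2]. For $\rho>0$, let $w$ maximize

$$\theta\sum_j\log w_j-\log\det(\rho I+M(w))\qquad\text{over }0<w_j\le u_j .$$

A maximizer exists, because the objective tends to $-\infty$ when any $w_j\to0$. Write $M_\rho=\rho I+M(w)$. The first-order conditions give

$$w_jb_j^TM_\rho^{-1}b_j\le\theta,\qquad\text{with equality on }H:=\{j:w_j<u_j\}. \tag{C.1}$$

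Suppose that $\ell^TM_\rho^{-1}\ell\le R^2$ for every $\rho$. Then $\ell\ell^T\preceq R^2M_\rho$ and $w_jb_jb_j^T\preceq\theta M_\rho$. Any limit point of $R^2w$ as $\rho\to0$ is then feasible in (2.3) and has total weight at most $R^2$, a contradiction. So we may fix $\rho$ with

$$\nu:=\ell^TM_\rho^{-1}\ell>R^2 .$$

**Step 2: A determinantal partition.** Put

$$N=\rho I+\sum_{j\notin H}u_jb_jb_j^T,\qquad q_0=N^{-1/2}\ell,\qquad q_j=\sqrt{w_j}\,N^{-1/2}b_j\quad(j\in H).$$

Let $V(U)$ be the Gram determinant of $(q_j)_{j\in U}$, with $V(\emptyset)=1$. Apply Lemma B.1 with

$$\psi(Z)=2^{|Z|}\,V(Z\cup\{0\}).$$

The law of $Z$ is then proportional to $V(Z\cup\{0\})$. This is a form of volume sampling; see [7] for its use in regression.

Let $\widetilde Q$ be the Gram matrix of $(q_j)_{j\in H}$, and let $Q$ be the Gram matrix of their projections onto $q_0^\perp$. Subscripts on $Q$ denote principal submatrices. We have $V(Z\cup\{0\})=\|q_0\|^2\det Q_Z$, and so $F(T)=\|q_0\|^2\det(I+2Q_T)$. By the Schur complement formula, for $j\in T$,

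$$\frac{F(T)}{F(T\setminus\{j\})}=\min_{\substack{z_j=1\\ \operatorname{supp}z\subset T}}z^T(I+2Q)z\ \ge\ \min_{z_j=1}z^T(I+Q)z=\frac1{[(I+Q)^{-1}]_{jj}} .$$

The Woodbury identity and (C.1) give $[(I+\widetilde Q)^{-1}]_{jj}=1-\theta$. The matrix $\widetilde Q-Q$ is positive semidefinite of rank at most one. Hence $(I+Q)^{-1}-(I+\widetilde Q)^{-1}$ is also positive semidefinite of rank at most one, and it is bounded by $I$. Its trace is therefore at most one, and

$$[(I+Q)^{-1}]_{jj}=\frac\alpha{1-\alpha}+\sigma_j,\qquad\sigma_j\ge0,\qquad\sum_{j\in H}\sigma_j\le1 .$$

Define $\alpha_j$ by $\alpha_j/(1-\alpha_j)=\alpha/(1-\alpha)+\sigma_j$ on $H$, and put $\alpha_j=\alpha$ elsewhere. Then $\alpha\le\alpha_j\le\alpha+\sigma_j$ on $H$. By Lemma B.1, $\Lambda$ and $\Lambda'$ are each dominated by the rates $(\alpha_j)$. The product law with these rates has density at most $\prod_j(\alpha_j/\alpha)\le e^{1/\alpha}$ with respect to the product law with rate $\alpha$. Hence

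$$\mathbb P(\Lambda\notin\mathcal F)+\mathbb P(\Lambda'\notin\mathcal F)\le2e^{1/\alpha}\delta\le\tfrac12. \tag{C.2}$$

**Step 3: The uncovered rows determine $\ell$ poorly.** For $Z$ of positive probability, let $s(Z)=V(Z\cup\{0\})/V(Z)$. This is the squared distance from $q_0$ to the span of $(q_j)_{j\in Z}$. Put

$$P=I+\sum_{j\in H}q_jq_j^T=N^{-1/2}M_\rho N^{-1/2}.$$

The Cauchy–Binet formula gives

$$\sum_{Z\subset H}V(Z)=\det P,\qquad\sum_{Z\subset H}V(Z\cup\{0\})=\det(P+q_0q_0^T)-\det P=\nu\det P .$$

Consequently $\mathbb E[1/s(Z)]\le1/\nu<1/R^2$. By Markov's inequality, $s(Z)>R^2/2$ with probability greater than $1/2$. In view of (C.2), some partition has $s(Z)>R^2/2$ and $\Lambda,\Lambda'\in\mathcal F$.

For this partition, let $z$ be the unit vector along the component of $q_0$ orthogonal to $(q_j)_{j\in Z}$, and put $c=N^{-1/2}z$. Then

$$\ell^Tc=\sqrt{s(Z)}>\frac R{\sqrt2},\qquad b_j^Tc=0\quad(j\in Z),\qquad\sum_{j\notin H}u_j(b_j^Tc)^2\le c^TNc=1 .$$

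Take $\varepsilon=1$ in (B.1). Both explanations have $\sum_ju_ja_j^2\le1$, and the corresponding values of the functional differ by $2\ell^Tc$. Applying (4.3) to each gives $\Gamma\ge\ell^Tc>R/\sqrt2$. Letting $R\uparrow\mu_\theta(\ell)$ completes the proof. □
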